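# The Optimal Convergence Factor of the Block-Regularized Splitting Iteration with Variable Parameters for Indefinite Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-regularized splitting (BRS) iteration for the indefinite least-squares problem depends on a scalar $\alpha\ge0$ and a symmetric positive definite matrix $S$. This paper determines how fast it can converge when both may change at every step. Let $A_1$ be the positively weighted block of $A$, and let $\kappa$ bound the eigenvalues of $(A^T\mathcal JA)^{-1}A_1^TA_1$. Suppose that the iteration starts from a vector and its residual, and that the parameters depend only on $A_1$, $\kappa$ and the number of steps. Then the best worst-case convergence factor over problems of all sizes is exactly

$$R(\kappa)=\exp\Big(-\frac2\pi\int_0^{2\sqrt\kappa/(\kappa-1)}\frac{\arctan\xi}{\xi}\,d\xi\Big)=1-\frac{4}{\pi\sqrt\kappa}+O(\kappa^{-1}).$$

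It is approached by an explicit method that alternates the BRS splitting with its relaxed variant and needs one Cholesky factorization. For large $\kappa$, the optimal method takes $\pi/2$ times as many steps as Chebyshev iteration. If either $\alpha$ or $S$ is kept constant, the best factor for the residual components is only $1-2/\kappa+O(\kappa^{-2})$. The analysis also gives the exact minimax rate on quadratics of the heavy-ball method with steps at most $1/L$ and arbitrary nonnegative momenta. All results are in exact arithmetic.

## 1 Introduction

The indefinite least-squares (ILS) problem of Chandrasekaran, Gu and Sayed [2] is

$$\min_x\ (b-Ax)^T\mathcal J(b-Ax),\qquad A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\quad b=\begin{bmatrix}b_1\\b_2\end{bmatrix},\quad \mathcal J=\mathrm{diag}(I_p,-I_q),\tag{1.1}$$

with $A_1\in\mathbb R^{p\times n}$ and $A_2\in\mathbb R^{q\times n}$. Put $P=A_1^TA_1$ and $H=A^T\mathcal JA=P-A_2^TA_2$. We assume that $H$ is symmetric positive definite (SPD), so that the solution $x_*=H^{-1}A^T\mathcal Jb$ is unique. The eigenvalues of $P^{-1}H$ then lie in $(0,1]$. For $\kappa>1$, let $\mathcal C_\kappa$ be the class of problems, of all sizes, for which they lie in $[1/\kappa,1]$.

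Small problems are solved by orthogonal or hyperbolic factorizations [2, 3]. Methods for large problems include preconditioned conjugate gradients [4], block SOR [5], a variable parameter Uzawa method [6] and a double splitting iteration [7]. The basic splitting $H=P-A_2^TA_2$, studied in [8], has convergence factor $1-1/\kappa$ on $\mathcal C_\kappa$. Salkuyeh [9] proposed a parameterized block splitting (PBS) whose optimal factor is $1-1/\sqrt\kappa$.

Recently, Khatun [1] introduced the BRS iteration, which regularizes the three diagonal blocks of the augmented system by $\alpha I$, $S$ and $\alpha I$. She showed that it converges for every $\alpha>0$ and every SPD matrix $S$, and she also proposed the relaxed (RBRS) splitting with $\alpha=0$. No convergence factor is determined in [1], and the experiments there favor very small $\alpha$. This raises the question of whether the regularization can ever make the iteration substantially faster, and by how much. We answer it for parameters that may vary from step to step.

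Our contributions are listed below. They concern initial guesses made of a vector and its residual, as in [1], and parameters chosen from $A_1$, $\kappa$ and the number of steps $k$. Errors are measured in the first residual component; see (2.3).

- We prove that no choice of parameters has worst-case relative error below $R(\kappa)^k$ on $\mathcal C_\kappa$ (Theorem 1). If the matrices $S$ are functions of $P$, a single problem enforces this bound even against parameters chosen with full knowledge of that problem.
- We construct an alternating BRS–RBRS method whose error bound, for even $k$, is arbitrarily close to $4R(\kappa)^k$ (Theorem 2). Thus $R(\kappa)$ is the optimal factor for every $\kappa>1$. For large $\kappa$ it improves on the optimal PBS factor, although Chebyshev iteration remains faster.
- We show that both parameters must vary. With either one constant, about $\frac\kappa2\log\frac1\varepsilon$ steps are necessary and sufficient for a small error $\varepsilon$, instead of $\frac\pi4\sqrt\kappa\log\frac1\varepsilon$ (Theorem 3).

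The proofs reduce the iteration to Polyak's heavy-ball method [10] with bounded steps, through the averaging form of momentum (see, e.g., [11]). Without a bound on the steps, the optimal method is Chebyshev iteration [12]. Cyclic steps with constant momentum are optimized in [13].

Applying inertia only at every other step goes back to Mu and Peng [14]. Iutzeler and Hendrickx [15] optimized a constant inertia parameter for gradient steps $1/L$ taken at the extrapolated point. They obtained $1-1/\sqrt\kappa$ for ordinary inertia and found alternation to be better only for small $\kappa$. For the heavy-ball recurrence, we show that alternation with variable momenta gives the best rate among all schedules with steps at most $1/L$ and nonnegative momenta, for every $\kappa$ (Corollary 1).

Our construction uses the classical Chebyshev–Markov rational functions [16], whose relatives appear in iterative methods in [17]. Bounding a polynomial from below by a logarithmic integral is standard [18]. The main new ingredient is a phase inequality on the unit circle (Lemma 3.1), together with its conversion into a sharp bound on the spectral interval (Lemma 3.2).

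Section 2 describes the iteration and its error polynomials. Section 3 proves the lower bound, and Section 4 presents the optimal method. Section 5 treats a constant $\alpha$ or $S$. Section 6 compares the convergence factors, and Section 7 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\arg0=0$. The inverse tangent integral is $\mathrm{Ti}_2(\xi)=\int_0^\xi\eta^{-1}\arctan\eta\,d\eta$. For $\xi>0$,

$$\int_0^{\pi/2}\operatorname{arsinh}(\xi\sin\varphi)\,d\varphi=\mathrm{Ti}_2(\xi),\qquad \mathrm{Ti}_2(\xi)-\mathrm{Ti}_2(1/\xi)=\frac\pi2\log\xi,$$

as differentiation in $\xi$ shows. With $a=a(\kappa)=(\kappa-1)/(2\sqrt\kappa)$, we therefore have

$$\log R(\kappa)=-\frac2\pi\mathrm{Ti}_2(1/a)=\log a-\frac2\pi\mathrm{Ti}_2(a).\tag{1.2}$$

## 2 The BRS Iteration with Variable Parameters

Problem (1.1) is equivalent to the augmented system

$$\begin{bmatrix}I&A_1&0\\-A_1^T&0&A_2^T\\0&A_2&I\end{bmatrix}\begin{bmatrix}v\\x\\w\end{bmatrix}=\begin{bmatrix}b_1\\0\\b_2\end{bmatrix},$$

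whose solution is $v_*=b_1-A_1x_*$, $x_*$, $w_*=b_2-A_2x_*$. We apply the splitting of [1] with new parameters at each step.

**Variable BRS iteration.** Given $x_0$, set $v_0=b_1-A_1x_0$ and $w_0=b_2-A_2x_0$. For $j=0,1,\dots$, choose $\alpha_j\ge0$ and an SPD matrix $S_j$, and solve

$$\begin{aligned}(1+\alpha_j)v_{j+1}+A_1x_{j+1}&=\alpha_jv_j+b_1,\\-A_1^Tv_{j+1}+S_jx_{j+1}&=S_jx_j-A_2^Tw_j,\\A_2x_{j+1}+(1+\alpha_j)w_{j+1}&=\alpha_jw_j+b_2.\end{aligned}\tag{2.1}$$

A step requires one solve with the SPD matrix $S_j+P/(1+\alpha_j)$. A step with $\alpha_j=0$ is an RBRS step.

Define the averaged iterates

$$y_0=x_0,\qquad y_{j+1}=\frac{\alpha_jy_j+x_{j+1}}{1+\alpha_j}.\tag{2.2}$$

The first and third equations of (2.1) give $v_j=b_1-A_1y_j$ and $w_j=b_2-A_2y_j$ by induction. For $x_0\ne x_*$, we measure the error by

$$e_k=\frac{\|v_k-v_*\|}{\|v_0-v_*\|}=\frac{\|A_1(y_k-x_*)\|}{\|A_1(x_0-x_*)\|}.\tag{2.3}$$

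Since $A_2^TA_2\preceq P$, we have $\|w_k-w_*\|\le\|v_k-v_*\|$. After an RBRS step, $x_k=y_k$.

For given $k$ and $\kappa$, a *parameter rule* assigns to each $A_1$ numbers $\alpha_0,\dots,\alpha_{k-1}\ge0$ and SPD matrices $S_0,\dots,S_{k-1}$. The quantity to be determined is

$$E_k(\kappa)=\inf_{\text{rules}}\ \sup_{\text{problems in }\mathcal C_\kappa}\ \sup_{x_0\neq x_*}\ e_k .$$

Let $\mathcal F_k$ be the set of polynomials $f_k$ that can be generated by

$$f_{-1}=f_0=1,\qquad f_{j+1}(t)=(1-h_jt)f_j(t)+\beta_j\big(f_j(t)-f_{j-1}(t)\big),\tag{2.4}$$

with $0\le h_j\le1$ and $\beta_j\ge0$.

**Lemma 2.1.** *Let $S_j=s_jP$ with $s_j>0$, and put $\alpha_{-1}=0$. Define $f_k\in\mathcal F_k$ by (2.4) with*

$$h_j=\frac1{1+(1+\alpha_j)s_j},\qquad\beta_j=\alpha_{j-1}s_jh_j,\tag{2.5}$$

*and let $\tilde f_k=f_k+\alpha_{k-1}(f_k-f_{k-1})\in\mathcal F_{k+1}$. Then*

$$y_k-x_*=f_k(P^{-1}H)(x_0-x_*),\qquad x_k-x_*=\tilde f_k(P^{-1}H)(x_0-x_*).$$

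*In particular, $e_k\le\max_{[1/\kappa,1]}|f_k|$ on $\mathcal C_\kappa$.*

*Proof.* Let $d_0=0$ and $d_{j+1}=y_{j+1}-y_j$. By (2.2),

$$x_{j+1}=y_j+(1+\alpha_j)d_{j+1},\qquad x_j=y_j+\alpha_{j-1}d_j.$$

The second equation of (2.1) reads $S_j(x_{j+1}-x_j)=-H(y_j-x_*)-Pd_{j+1}$. Hence

$$\big(P+(1+\alpha_j)S_j\big)d_{j+1}=\alpha_{j-1}S_jd_j-H(y_j-x_*).$$

For $S_j=s_jP$, this is (2.4) with coefficients (2.5). The polynomial $\tilde f_k$ results from one further step of (2.4) with step size $0$ and momentum $\alpha_{k-1}$. The last claim holds because $P^{-1}H$ is self-adjoint for the inner product defined by $P$. ∎

The next lemma turns integral estimates into lower bounds.

**Lemma 2.2.** *Let $\sigma$ be a probability measure on $[1/\kappa,1]$ with infinite support, and let $n\ge k+1$. There are a problem in $\mathcal C_\kappa$ with $A_1=I_n$ and a vector $x_0$ such that, for all $\alpha_j\ge0$ and $S_j=s_jI_n$ with $s_j>0$,*

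$$e_k\ge\exp\int\log|f_k|\,d\sigma,\qquad\frac{\|x_k-x_*\|}{\|x_0-x_*\|}\ge\exp\int\log|\tilde f_k|\,d\sigma .$$

*Proof.* Let $t_\nu\in[1/\kappa,1]$ and $\gamma_\nu>0$ be the nodes and weights of the $n$-point Gauss rule for $\sigma$. Take $A_2=\mathrm{diag}(\sqrt{1-t_\nu})$, $b=0$ and $x_0=(\sqrt{\gamma_\nu})_\nu$. The rule is exact in degree $2k$, so

$$e_k^2=\sum_\nu\gamma_\nu f_k(t_\nu)^2=\int f_k^2\,d\sigma.$$

Jensen's inequality gives the first bound. The second follows in the same way, since $\deg\tilde f_k\le k$. ∎

## 3 Convergence Analysis: The Lower Bound

We first locate the zeros of the polynomials in $\mathcal F_k$ and bound their argument on the unit circle. For $\tau\ge0$ and $0<\theta<\pi$, put

$$\omega(\tau,\theta)=\arg(1-\tau e^{-\mathrm i\theta})\in[0,\pi-\theta).$$

Note that $\omega(1,\theta)=(\pi-\theta)/2$.

**Lemma 3.1.** *Every $f\in\mathcal F_k$ can be written as $f(t)=\prod_{\nu=1}^k(1-\tau_\nu t)$ with $\tau_\nu\ge0$, and*

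$$\sum_{\nu=1}^k\omega(\tau_\nu,\theta)\le k\,\omega(1,\theta)\qquad(0<\theta<\pi).\tag{3.1}$$

*Proof.* Fix $\theta\in(0,\pi]$, put $\gamma=(\pi-\theta)/2$, and let $\Gamma$ be the convex cone of complex numbers with argument in $[0,2\gamma]$, including $0$. Let $t=\rho e^{-\mathrm i\theta}$ with $\rho\ge0$, so that $-t\in\Gamma$.

We claim that $f_j(t)\ne0$ and $\xi_j:=1-f_{j-1}(t)/f_j(t)\in\Gamma$ for all $j\ge0$. This holds for $j=0$, where $\xi_0=0$. If it holds for $j$, then

$$\eta_j:=-h_jt+\beta_j\xi_j\in\Gamma,\qquad f_{j+1}(t)/f_j(t)=1+\eta_j\ne0 .$$

Moreover, $0\le\arg(1+\eta_j)\le\arg\eta_j$ and $\xi_{j+1}=\eta_j/(1+\eta_j)$. Therefore

$$\arg\xi_{j+1}=\arg\eta_j-\arg(1+\eta_j)\in[0,2\gamma],\tag{3.2}$$

which proves the claim. Since $f=f_k$ has real coefficients, all its zeros are positive. Together with $f(0)=1$ and $\deg f\le k$, this gives the factorization.

Now let $\theta<\pi$, and put $\Phi_j=\sum_{l<j}\arg(1+\eta_l)$. Both $\Phi_k$ and $\sum_\nu\omega(\rho\tau_\nu,\theta)$ are arguments of $f(\rho e^{-\mathrm i\theta})$. Both are continuous in $\rho$ and vanish at $\rho=0$, so they are equal. It remains to prove $\Phi_k\le k\gamma$ for $\rho=1$.

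We show by induction that, for $\rho=1$,

$$\Phi_j\le j\gamma,\qquad\Phi_j+\arg\xi_j\le(j+1)\gamma.\tag{3.3}$$

The case $j=0$ is clear. Because $h_j\le1$, the number $1-h_jt$ is a convex combination of $1$ and $1-t$, so its argument lies in $[0,\gamma]$. From $1+\eta_j=(1-h_jt)+\beta_j\xi_j$ we obtain

$$\arg(1+\eta_j)\le\max\{\gamma,\arg\xi_j\}.$$

The two inequalities in (3.3) then give $\Phi_{j+1}\le(j+1)\gamma$. By (3.2),

$$\Phi_{j+1}+\arg\xi_{j+1}=\Phi_j+\arg\eta_j\le j\gamma+2\gamma .$$

This completes the induction. ∎

Next we choose the measure. The substitution

$$t=\exp\big(-2\operatorname{arsinh}(a\sin\varphi)\big),\qquad\text{that is,}\qquad z(t):=\frac{(1-t)^2}{t}=4a^2\sin^2\varphi,\tag{3.4}$$

maps $\varphi\in[0,\pi/2]$ bijectively onto $t\in[1/\kappa,1]$. Let $\sigma_\kappa$ be the image of $\frac2\pi d\varphi$ under this map, and put

$$F(\tau)=\int\log|1-\tau t|\,d\sigma_\kappa(t).$$

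Under $\sigma_\kappa$, the variable $z$ has the arcsine distribution on $[0,4a^2]$. This is the equilibrium measure of that interval, whose capacity is $a^2$. Hence [18]

$$\int\log|z(t)-\zeta|\,d\sigma_\kappa(t)\ge\log a^2\quad(\zeta\in\mathbb R),\quad\text{with equality for }\zeta\in[0,4a^2].\tag{3.5}$$

**Lemma 3.2.** *We have $F(1)=\log R(\kappa)$. Moreover, there is a function $K\ge0$ on $(0,\pi)$ such that*

$$F(\tau)\ge-\int_0^\pi\omega(\tau,\theta)K(\theta)\,d\theta\qquad(\tau\ge0),\tag{3.6}$$

*with equality for $\tau\le1$.*

*Proof.* For $\tau>0$,

$$(1-\tau t)(1-t/\tau)=t\big(z(t)-z(\tau)\big).$$

Also $\int\log t\,d\sigma_\kappa=-\frac4\pi\mathrm{Ti}_2(a)$. Thus (3.5) and (1.2) give

$$F(\tau)+F(1/\tau)\ge2\log a-\frac4\pi\mathrm{Ti}_2(a)=2\log R(\kappa),\tag{3.7}$$

with equality at $\tau=1$. This proves the first claim.

Define

$$K(\theta)=\frac2\pi\int\frac{t\sin\theta}{1-2t\cos\theta+t^2}\,d\sigma_\kappa(t)\ge0 .$$

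For $0<t<1$, the integrand equals $\sum_{l\ge1}t^l\sin l\theta$. For $0\le\tau\le1$, we have $\omega(\tau,\theta)=\sum_{l\ge1}\tau^l\sin(l\theta)/l$ in $L^2(0,\pi)$. Parseval's identity yields

$$\frac2\pi\int_0^\pi\omega(\tau,\theta)\frac{t\sin\theta}{1-2t\cos\theta+t^2}\,d\theta=\sum_{l\ge1}\frac{(\tau t)^l}{l}=-\log(1-\tau t).$$

Since $\sigma_\kappa$ has no mass at $t=1$, Tonelli's theorem gives equality in (3.6) for $\tau\le1$.

Let $\tau>1$. From $1-\tau e^{-\mathrm i\theta}=-\tau e^{-\mathrm i\theta}(1-\tau^{-1}e^{\mathrm i\theta})$ we obtain

$$\omega(\tau,\theta)=2\omega(1,\theta)-\omega(1/\tau,\theta).$$

The right side of (3.6) is therefore $2F(1)-F(1/\tau)$, which is at most $F(\tau)$ by (3.7). ∎

The two lemmas combine to give the lower bound.

**Theorem 1.** *Let $\kappa>1$ and $k\ge1$.*

*(i) Every $f\in\mathcal F_k$ satisfies*

$$\max_{[1/\kappa,1]}|f|\ge\exp\int\log|f|\,d\sigma_\kappa\ge R(\kappa)^k.$$

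*(ii) $E_k(\kappa)\ge R(\kappa)^k$.*

*(iii) For every $n\ge k+1$, there are a problem in $\mathcal C_\kappa$ with $n$ unknowns and a vector $x_0\neq x_*$ such that*

$$e_k\ge R(\kappa)^k,\qquad\|A_1(x_k-x_*)\|\ge R(\kappa)^{k+1}\|A_1(x_0-x_*)\|$$

*for all $\alpha_j\ge0$ and all SPD matrices $S_j$ that are functions of $P$. The parameters may be chosen with full knowledge of this problem.*

*Proof.* By Lemmas 3.1 and 3.2,

$$\int\log|f|\,d\sigma_\kappa=\sum_\nu F(\tau_\nu)\ge-\int_0^\pi\sum_\nu\omega(\tau_\nu,\theta)K(\theta)\,d\theta\ge-k\int_0^\pi\omega(1,\theta)K(\theta)\,d\theta=kF(1).$$

This proves (i).

For (ii), consider the problems with $n=1$, $A_1=1$ and $A_2=\sqrt{1-t}$, where $t\in[1/\kappa,1]$. A rule assigns the same scalars $\alpha_j$ and $S_j$ to all of them. By Lemma 2.1, $e_k=|f_k(t)|$ for a single $f_k\in\mathcal F_k$, and (i) applies.

For (iii), use Lemma 2.2 with $\sigma=\sigma_\kappa$. There $P=I$, so every function of $P$ is a multiple of $I$. Now apply (i) to $f_k\in\mathcal F_k$ and $\tilde f_k\in\mathcal F_{k+1}$. ∎

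**Remark 1.** Part (iii) covers the choice $S=sI$ used in the experiments of [1], with any adaptive selection of $\alpha_j$ and $s_j$. Some restriction on the use of $A_2$ is unavoidable. For $\alpha_0>\kappa-1$, the matrix $S_0=H-P/(1+\alpha_0)$ is SPD and gives $x_1=x_*$, but this step is a direct solve with $H$.

## 4 The Proposed Alternating BRS–RBRS Method

The proof of Theorem 1 suggests the form of an optimal method. Equality holds in (3.1) when the $\tau_\nu$ occur in reciprocal pairs. Such a pair is produced by two steps of (2.4) with step size $1$, the first without momentum and the second with momentum $\mu$. These steps multiply the error polynomial by $(1-t)^2-\mu t$.

### 4.1 Algorithmic Implementation

For $\kappa>1$ and an integer $l\ge1$, let $a=a(\kappa)$ and

$$\psi_j=\frac{(2j-1)\pi}{4l},\qquad c_j=\sqrt{1+\frac{a^2}{\sin^2\psi_j}},\qquad\Theta(\varphi)=\sum_{j=1}^l\arctan(c_j\tan\varphi).$$

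The function $\Theta$ increases strictly from $0$ to $l\pi/2$ on $[0,\pi/2]$. Define $\varphi_\nu$ and $\mu_\nu(\kappa,l)$ by

$$\Theta(\varphi_\nu)=\frac{(2\nu-1)\pi}4,\qquad\mu_\nu(\kappa,l)=4a^2\sin^2\varphi_\nu,\qquad\nu=1,\dots,l.\tag{4.1}$$

These scalar equations can be solved by bisection.

**Algorithm 1** (alternating BRS–RBRS method).

*Input:* a problem in $\mathcal C_\kappa$, a vector $x_0$, an even number $k=2l$, and $s>0$.

1. Compute the Cholesky factorization of $P$. Set $v_0=b_1-A_1x_0$ and $w_0=b_2-A_2x_0$.
2. For $\nu=1,\dots,l$, set
$$\alpha_{2\nu-2}=\frac{1+s}{s}\,\mu_\nu\big((1+s)\kappa,l\big),\qquad\alpha_{2\nu-1}=0.$$
3. For $j=0,\dots,k-1$, compute
$$\begin{aligned}x_{j+1}&=\frac{s\,x_j+P^{-1}\big[A_1^T(\alpha_jv_j+b_1)-(1+\alpha_j)A_2^Tw_j\big]}{1+s},\\v_{j+1}&=\frac{\alpha_jv_j+b_1-A_1x_{j+1}}{1+\alpha_j},\qquad w_{j+1}=\frac{\alpha_jw_j+b_2-A_2x_{j+1}}{1+\alpha_j}.\end{aligned}$$

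*Output:* $x_k$.

Step 3 is (2.1) with $S_j=sP/(1+\alpha_j)$. Every inner matrix is thus a multiple of $P$, and one factorization serves all steps.

### 4.2 Error Analysis

**Lemma 4.1.** *With $\mu_\nu=\mu_\nu(\kappa,l)$, the polynomial $G(t)=\prod_{\nu=1}^l\big((1-t)^2-\mu_\nu t\big)$ satisfies*

$$\max_{[1/\kappa,1]}|G|\le4R(\kappa)^{2l}.$$

*Proof.* Put $\xi=\sin^2\varphi$. Then $\cos2\Theta(\varphi)=N(\xi)/D(\xi)$, where

$$N(\xi)=\operatorname{Re}\prod_{j=1}^l(\cos\varphi+\mathrm ic_j\sin\varphi)^2,\qquad D(\xi)=\prod_{j=1}^l\big(1+(c_j^2-1)\xi\big).$$

Let $\epsilon_r$ be the $r$th elementary symmetric function of $c_1,c_1,\dots,c_l,c_l$. Expansion gives

$$N(\xi)=\sum_{r=0}^l(-1)^r\epsilon_{2r}\,\xi^r(1-\xi)^{l-r}.$$

So $N$ is a polynomial of degree $l$ with leading coefficient

$$\frac{(-1)^l}2\Big[\prod_j(c_j+1)^2+\prod_j(c_j-1)^2\Big].$$

By (4.1), its zeros are the $l$ numbers $\sin^2\varphi_\nu$. The zeros of $D$ are $-a^{-2}\sin^2\psi_j$. With $z=4a^2\xi$ and $Z=\prod_j(c_j-1)/(c_j+1)$, it follows that

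$$\cos2\Theta(\varphi)=(-1)^l\,\frac{Z+Z^{-1}}2\;\frac{\prod_\nu(z-\mu_\nu)}{\prod_j(z+4\sin^2\psi_j)}.$$

Let $t\in[1/\kappa,1]$ correspond to $\varphi$ as in (3.4). The zeros of $1+t^{2l}$ are $e^{\pm2\mathrm i\psi_j}$, so

$$1+t^{2l}=t^l\prod_j(z+4\sin^2\psi_j),\qquad G(t)=t^l\prod_\nu(z-\mu_\nu).$$

Consequently,

$$|G(t)|=\frac{2(1+t^{2l})}{Z+Z^{-1}}\,|\cos2\Theta(\varphi)|\le4Z .$$

To estimate $Z$, put $u(\psi)=\operatorname{arsinh}(a^{-1}\sin\psi)$. Then $c_j=\coth u(\psi_j)$, and so $\log Z=-2\sum_ju(\psi_j)$. The function $u$ is concave on $[0,\pi/2]$, and the $\psi_j$ are the midpoints of $l$ equal subintervals. Hence

$$\sum_ju(\psi_j)\ge\frac{2l}\pi\int_0^{\pi/2}u(\psi)\,d\psi=\frac{2l}{\pi}\mathrm{Ti}_2(1/a).$$

By (1.2), $Z\le R(\kappa)^{2l}$. ∎

**Theorem 2.** *Let $\kappa>1$, $s>0$, and let $k\ge2$ be even. For every problem in $\mathcal C_\kappa$ and every $x_0\neq x_*$, Algorithm 1 gives*

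$$\frac{\|A_1(x_k-x_*)\|}{\|A_1(x_0-x_*)\|}=e_k\le4R\big((1+s)\kappa\big)^k .$$

*Consequently,*

$$R(\kappa)^k\le E_k(\kappa)\le4R(\kappa)^k\quad(k\text{ even}),\qquad\lim_{k\to\infty}E_k(\kappa)^{1/k}=R(\kappa).$$

*Proof.* In (2.5) we have $s_j=s/(1+\alpha_j)$. Therefore

$$h_j=\frac1{1+s},\qquad\beta_{2\nu-2}=0,\qquad\beta_{2\nu-1}=\mu_\nu\big((1+s)\kappa,l\big).$$

It follows that $f_k(t)=G(t/(1+s))$, where $G$ is the polynomial of Lemma 4.1 for $(1+s)\kappa$. For $t\in[1/\kappa,1]$, the point $t/(1+s)$ lies in $[1/((1+s)\kappa),1]$. The last step is an RBRS step, so $x_k=y_k$. Lemmas 2.1 and 4.1 now give the error bound.

Letting $s\to0$ and using Theorem 1(ii) gives the bounds on $E_k$. One more RBRS step with $S=sP$ multiplies $f_k$ by $1-t/(1+s)\in[0,1]$. Hence $E_{k+1}\le4R(\kappa)^k$ for even $k$, and the limit follows. ∎

The polynomials in $\mathcal F_k$ are exactly the error polynomials of the heavy-ball method with steps at most $1/L$ and nonnegative momenta. Theorem 1(i) and Lemma 4.1 therefore give a result that does not involve the ILS problem.

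**Corollary 1.** *Consider the method*

$$x_{j+1}=x_j-\frac{h_j}L\nabla q(x_j)+\beta_j(x_j-x_{j-1}),\qquad x_{-1}=x_0,$$

*on quadratics $q$ whose Hessian has spectrum in $[L/\kappa,L]$. For even $k$, the smallest worst-case value of $\|x_k-x_*\|/\|x_0-x_*\|$ over all fixed schedules with $h_j\in[0,1]$ and $\beta_j\ge0$ lies between $R(\kappa)^k$ and $4R(\kappa)^k$. The upper bound holds for $h_j=1$, $\beta_{2\nu-2}=0$ and $\beta_{2\nu-1}=\mu_\nu(\kappa,k/2)$.*

**Remark 2.** Since $-\log R(\kappa)=\frac4{\pi\sqrt\kappa}\big(1+O(1/\kappa)\big)$, the optimal method takes asymptotically $\pi/2$ times as many steps as Chebyshev iteration. This loss comes from the definiteness of $S$. If negative definite matrices were allowed, then $\alpha_j=0$ and $S_j=(t_j-1)P$, with $t_j$ the Chebyshev nodes of $[1/\kappa,1]$, would give the Chebyshev polynomial.

## 5 Convergence Analysis with One Constant Parameter

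Algorithm 1 changes both $\alpha$ and $S$ at every step. We now show that neither can be held fixed without losing the square-root rate. For $1\le r\le\sqrt\kappa$, put

$$\varrho(r)=\Big(\frac{\kappa-r}{\kappa+r}\Big)^{1/r}=1-\frac2\kappa+O(\kappa^{-2}),$$

where the remainder is uniform in $r$.

**Lemma 5.1.** *There is a probability measure $\sigma'_\kappa$ with support $[1/\kappa,1]$ such that*

$$\int\log|1-\tau t|\,d\sigma'_\kappa(t)\ge\tau\log\varrho(\sqrt\kappa)\qquad(\tau\ge0).$$

*Proof.* Let $g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, $B=(\kappa-1)/2$ and $c=g/\sinh g\in(0,1)$. Then

$$B\cosh g=\frac{\kappa+1}2,\qquad B\sinh g=\sqrt\kappa,\qquad\log\varrho(\sqrt\kappa)=-\frac g{\sqrt\kappa}.$$

Let $\sigma'_\kappa$ be the image of the probability measure

$$d\chi(y)=\frac{(1+cy)\,dy}{\pi\sqrt{1-y^2}},\qquad-1<y<1,$$

under $t=1/\big(B(y+\cosh g)\big)$. Put

$$W(\zeta)=\int\log|\zeta-y|\,d\chi(y)+\log2+c\zeta .$$

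For $\zeta=(w+w^{-1})/2$ with $0<|w|\le1$, we have the Chebyshev expansion

$$\log|\zeta-y|=-\log|2w|-2\operatorname{Re}\sum_{l\ge1}\frac{w^l}lT_l(y).$$

It gives $W=0$ on $[-1,1]$ and $W(\pm\cosh\eta)=\eta\pm c\sinh\eta$ for $\eta\ge0$. Since $\eta/\sinh\eta$ decreases, $W\ge0$ on $[\zeta_0,\infty)$, where $\zeta_0=-\cosh g$. Also $W(\zeta_0)=0$.

For $\zeta=\zeta_0+\tau/B$, we have $|1-\tau t|=|\zeta-y|/|\zeta_0-y|$. Therefore

$$\int\log|1-\tau t|\,d\sigma'_\kappa=W(\zeta)-W(\zeta_0)-\frac{c\tau}B\ge-\frac{g\tau}{\sqrt\kappa}.\qquad∎$$

**Theorem 3.** *Let $E'_k(\kappa)$ be defined like $E_k(\kappa)$, using only rules with $\alpha_0=\dots=\alpha_{k-1}$, or only rules with $S_0=\dots=S_{k-1}$. In either case, for every integer $r$ with $1\le r\le\sqrt\kappa$ and $l=\lfloor k/r\rfloor$,*

$$\varrho(\sqrt\kappa)^k\le E'_k(\kappa)\le(2l+1)\,\varrho(r)^{rl}.$$

*In particular, if $\sqrt\kappa$ is an integer, then*

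$$\lim_{k\to\infty}E'_k(\kappa)^{1/k}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/\sqrt\kappa}.$$

*Proof.* *Lower bound.* As in Theorem 1(ii), it suffices to bound $\max_{[1/\kappa,1]}|f_k|$ for the coefficients (2.5). Write $f_k=\prod_\nu(1-\tau_\nu t)$ as in Lemma 3.1, and put $V_j=f'_{j-1}(0)-f'_j(0)$. Then

$$V_0=0,\qquad V_{j+1}=h_j+\beta_jV_j\ge0,\qquad\sum_\nu\tau_\nu=\sum_{j=1}^kV_j .$$

If $\alpha_j$ is constant, then $\beta_j\le1-h_j$, so $V_j\le1$ by induction. If $s_j=s$ is constant, then

$$(1+s)V_{j+1}+s(\alpha_jV_{j+1}-\alpha_{j-1}V_j)=1,$$

and summation gives $(1+s)\sum_jV_j\le k$. In both cases $\sum_\nu\tau_\nu\le k$. Lemma 5.1 yields $\int\log|f_k|\,d\sigma'_\kappa\ge k\log\varrho(\sqrt\kappa)$, which proves the bound.

*Upper bound.* Take $S_j=s_jP$, and let $\lambda_j\in(0,1)$ be free parameters. Put $\Delta_j=f_j-f_{j-1}$ and $\lambda=\big(\frac{\kappa-r}{\kappa+r}\big)^2$.

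For constant $\alpha$, choose $s_j=\lambda_j/((1-\lambda_j)(1+\alpha))$ and let $\alpha\to\infty$. The recurrence tends to

$$\Delta_{j+1}=\lambda_j\Delta_j-(1-\lambda_j)tf_j .$$

For constant $s$, choose $\alpha_j=\lambda_j/((1-\lambda_j)s)$ and let $s\to0$. With $Y_0=0$, the recurrence tends to

$$Y_{j+1}=\lambda_{j-1}Y_j-tf_j,\qquad\Delta_{j+1}=(1-\lambda_j)Y_{j+1}.$$

Both limits are continuous in the $\lambda_j$. Since $E'_k$ is an infimum, we may also use the values $\lambda_j=0$ and $\lambda_j=1$.

Repeat a block of $r$ parameters $l$ times. The block is $(\lambda,1,\dots,1)$ in the first case and $(1,\dots,1,\lambda)$ in the second. In both cases, the polynomials $\hat f_\nu=f_{r\nu}$ satisfy

$$\hat f_{\nu+1}-\hat f_\nu=\lambda(\hat f_\nu-\hat f_{\nu-1})-r(1-\lambda)t\hat f_\nu,\qquad\hat f_{-1}=\hat f_0=1 .$$

In terms of the Chebyshev polynomials of the second kind, the solution is

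$$\hat f_l=\lambda^{l/2}\big(U_l(\zeta)-\sqrt\lambda\,U_{l-1}(\zeta)\big),\qquad\zeta=\frac{\kappa^2+r^2-2\kappa r^2t}{\kappa^2-r^2}.$$

Because $r^2\le\kappa$, we have $|\zeta|\le1$ for $t\in[1/\kappa,1]$. Hence

$$|\hat f_l|\le(2l+1)\lambda^{l/2}=(2l+1)\varrho(r)^{rl}.$$

For the remaining $k-rl$ steps, take $\lambda_j=0$ in the first case and $\lambda_j=1$ in the second. Each such step multiplies the polynomial by $1-t$ or by $1$, respectively. Lemma 2.1 completes the proof. ∎

By Lemma 2.2 with $\sigma=\sigma'_\kappa$, the lower bound also holds on a single problem, against all parameters as in Theorem 1(iii) for which $\alpha_j$ or $S_j$ is constant.

## 6 Comparison with Existing Methods

Table 1 lists worst-case convergence factors on $\mathcal C_\kappa$. Each method can be run with one solve with $P$ per step. The values are evaluated from the formulas; no numerical experiments were performed. The last column gives the number of steps per unit of $\log(1/\varepsilon)$, to leading order for large $\kappa$.

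**Table 1.** Convergence factors on $\mathcal C_\kappa$.

| Method | Factor | $\kappa=100$ | Steps |
|---|---|---|---|
| Basic splitting [8] | $1-1/\kappa$ | 0.990 | $\kappa$ |
| Best BRS with $\alpha$ or $S$ constant (Theorem 3) | between $\varrho(\sqrt\kappa)$ and $\varrho(\lfloor\sqrt\kappa\rfloor)$ | 0.980 | $\kappa/2$ |
| Optimal PBS [9] | $1-1/\sqrt\kappa$ | 0.900 | $\sqrt\kappa$ |
| Best variable BRS (Theorem 2) | $R(\kappa)$ | 0.880 | $\frac\pi4\sqrt\kappa$ |
| Chebyshev iteration [12], preconditioned by $P$ | $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ | 0.818 | $\frac12\sqrt\kappa$ |

For large $\kappa$, tuning the regularization with one parameter constant gains a factor of two over the basic splitting. Varying both gains a factor of about $\frac4\pi\sqrt\kappa$. The last row, whose rate is also achieved by preconditioned conjugate gradients, is out of reach for every parameter rule.

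## 7 Conclusions

For parameters chosen from $A_1$, $\kappa$ and the number of steps, and for initial guesses made of a vector and its residual, the optimal worst-case convergence factor of the BRS iteration on $\mathcal C_\kappa$ is $R(\kappa)$. For even $k$, the optimal error is determined within a factor of four. It is approached by alternating BRS and RBRS steps. If either parameter is constant, the number of steps remains proportional to $\kappa$.

Two questions are left open. First, the lower bounds use problems on which the $S_j$ are scalar. We do not know whether, for a fixed $n>1$, mutually noncommuting matrices $S_j$ chosen without knowledge of $A_2$ can improve the constant $4/\pi$. Second, rounding errors are not analyzed. As in first-order Chebyshev iteration, the order of the numbers $\mu_\nu$ is irrelevant in exact arithmetic but is likely to matter in floating point.
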